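# Hidden Convexity of L1-Norm Best-Fit Lines Through the Origin

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a line through the origin to points in $\mathbb{R}^m$ under the L1 norm is nonconvex and NP-hard, and the solution can be irrational. The problem is shown to reduce to convex programming once finitely many signs are fixed. For each sign pattern of the variables and residuals, an explicit convex program is solved by every local optimum with that pattern. Given the pattern and integer data, the error of such a local optimum can be matched within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. Two local optima whose variables have the same signs, and which fit the same entries exactly, have the same error. The optimal directions form a finite union of polyhedral cones. This structure is lost for lines that need not contain the origin. Their decision problem, with $m$ part of the input, is complete for the existential theory of the reals, and the set of optimal lines can reproduce any nonempty compact set defined by finitely many integer polynomial equations and weak inequalities.

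**Keywords.** L1-norm line fitting; L1-norm low-rank approximation; median line; hidden convexity; existential theory of the reals

## 1 Introduction

Let $x_1,\dots,x_n$ be points in $\mathbb{R}^m$. A line is *anchored* if it contains the origin. An L1-norm best-fit anchored line is spanned by the vector $v$ in an optimal solution to

$$\min_{v\in\mathbb{R}^m,\ \alpha\in\mathbb{R}^n}\ f(v,\alpha)=\sum_{i=1}^n\sum_{j=1}^m |x_{ij}-\alpha_i v_j|. \tag{1}$$

This is the rank-one case of L1-norm low-rank approximation. Allowing an intercept gives the median line problem of location theory,

$$\min_{\mu,v\in\mathbb{R}^m,\ \alpha\in\mathbb{R}^n}\ \sum_{i=1}^n\|x_i-\mu-\alpha_i v\|_1. \tag{2}$$

The theory of L1 regression and hyperplane fitting rests on the fact that some optimal fit is determined by the data that it reproduces exactly. For lines in three or more dimensions, no substitute for this fact has been available. Brooks and Dulá [2019] study the restriction of (1) in which the projections of all points preserve the same coordinate. That restriction is a linear program (LP), and the best choice of coordinate is within a factor of two of optimal. They note the absence of an algorithm designed for (1) when $m>2$, and recall the view of Schöbel [2015] that the structure of line location disappears beyond the plane.

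The difficulty is that the equations for the exactly fitted entries may leave many degrees of freedom. In these remaining variables, the error is a nonconvex sum of ratios with coefficients of both signs.

In this work, we show that (1) has a convex structure nevertheless. Call the signs of $v$, of $\alpha$, and of the residuals the *pattern* of a solution.

1. Each pattern has an explicit convex program, and every local optimum with that pattern solves it (Theorem 1).
2. The signs of $v$ and $\alpha$, together with the set of exactly fitted entries, determine a local optimum up to motion along a path of constant error (Theorem 2). The optimal directions form a finite union of polyhedral cones (Theorem 3).
3. For integer data and a given pattern, the locally optimal error can be matched within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$, in every dimension (Theorem 4). For fixed $m$, it suffices to examine $O(n^{m-1})$ patterns (Corollary 1).
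4. Problem (2) behaves differently. With $m$ part of the input, it is as hard as solving arbitrary systems of real polynomial equations. Its optimal lines can form a curved or disconnected set even when they all have the same residual signs (Theorem 5).

Problem (1) is NP-hard, so choosing the right pattern remains difficult. Our results show that this choice is the only obstacle to solving (1) to high precision.

### 1.1 Notation and Definitions

The points are the rows of a matrix $X\neq0$, and they may be repeated. We write $\|X\|_1=\sum_{i,j}|x_{ij}|$, and $\mathbf 1$ is the vector of ones. Functions of a real variable act on vectors coordinatewise. The *error* of a line is the sum of the L1 distances from the points to it.

A *local optimum* is a local minimizer $(v,\alpha)$ of $f$. A line that is optimal among nearby anchored lines gives a local optimum with any optimal choice of $\alpha$. Point $i$ *preserves* coordinate $j$ if $x_{ij}=\alpha_iv_j$.

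**Definition 1.** The *pattern* of a solution $(v,\alpha)$ consists of the signs, in $\{-1,0,1\}$, of all $v_j$ and $\alpha_i$, and of the residual signs $s_{ij}=\operatorname{sgn}(\alpha_iv_j-x_{ij})$. Point $i$ is *active* if $\alpha_i\ne0$, coordinate $j$ is active if $v_j\neq0$, and entry $(i,j)$ is active if both are. The *preservation graph* has the active points and coordinates as nodes, and an edge for each active entry with $s_{ij}=0$.

Let $\mathcal E_k$ be the set of real symmetric positive semidefinite $k\times k$ matrices with unit diagonal. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of integer polynomial equations and inequalities. The class of their complements is $\forall\mathbb R$. It is known that $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$ (see [Schaefer et al., 2024]).

We use the following standard fact (see [Brooks and Dulá, 2019, Proposition 3]).

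**Proposition 1.** *For $v\neq0$, the function $\alpha\mapsto\|x-\alpha v\|_1$ is minimized at any weighted median of the ratios $x_j/v_j$ with weights $|v_j|$, where $j$ ranges over the indices with $v_j\ne0$.*

### 1.2 Previous Related Work

A best-fit hyperplane can be found with $m$ LPs [Brooks and Dulá, 2013], which covers lines when $m=2$. For median lines in $\mathbb R^3$, Brimberg et al. [2002, 2003] study restricted models and heuristics, and Blanquero et al. [2011] use geometric branch-and-bound.

Gillis and Vavasis [2018] prove that (1) is NP-hard. Their analysis of matrices with entries $\pm1$ rescales blocks of a solution, and we use the same kind of move. The method of preserving a common coordinate appears in [Tsagkarakis et al., 2016, Chierichetti et al., 2017, Brooks and Dulá, 2019]. Song et al. [2017] and Mahankali and Woodruff [2021] give approximation algorithms for general rank, and Ban et al. [2019] give a randomized approximation scheme for fixed rank. These results do not describe exact optima. Josz and Lai [2022] and Guan and So [2024] describe local optima when the data have rank one, whereas our data are arbitrary.

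Two results are close in spirit to ours. Gillis and Shitov [2019] show that the decision problem for rank-one approximation in the maximum norm reduces to linear inequalities once the signs of the approximation are known. Ahmadi and Zhang [2022] show that the local minima of a cubic polynomial form a convex set and can be found by semidefinite programming.

When the coefficients in (4) below are nonnegative, minimizing that function is the convex problem of matrix balancing, which goes back to Osborne [1960]. Our Lemma 1 allows arbitrary signs. It is an analogue of the convexity of the largest singular value under exponential diagonal scaling [Sezginer and Overton, 1990]. The proof of Theorem 2 uses a function of negative type in the sense of Schoenberg [1938]. Theorem 5 follows the tradition of the universality theorems of Mnëv [1988] and Abrahamsen et al. [2018].

## 2 Properties of Locally Optimal Anchored Lines

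In this section we parametrize the solutions with a given pattern. We then construct the convex program (Section 2.1) and show that the preserved coordinates determine the error (Section 2.2).

Fix a pattern $\pi$. Number the components of its preservation graph $1,\dots,k$. Let $a(i)$ and $b(j)$ be the components containing point $i$ and coordinate $j$. Choose a *reference solution* $(v^0,\alpha^0)$ whose variables have the signs in $\pi$ and which fits exactly all entries with $s_{ij}=0$. The solutions with these two properties are precisely

$$\alpha_i(y)=\alpha_i^0\exp(y_{a(i)}),\qquad v_j(y)=v_j^0\exp(-y_{b(j)}),\qquad y\in\mathbb R^k, \tag{3}$$

with the inactive variables equal to zero. Put $z_{ij}(y)=\alpha_i(y)v_j(y)$ and $z^0_{ij}=z_{ij}(0)$, and define

$$F(y)=\sum_{i,j}s_{ij}\bigl(z_{ij}(y)-x_{ij}\bigr)=c_0+\sum_{a,b=1}^k c_{ab}\exp(y_a-y_b). \tag{4}$$

Here $c_0=-\sum_{i,j}s_{ij}x_{ij}$, and $c_{ab}$ is the sum of $s_{ij}z_{ij}^0$ over the active entries with $a(i)=a$ and $b(j)=b$. The error equals $F(y)$ on

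$$P=\{y:\ s_{ij}(z_{ij}(y)-x_{ij})\ge0\ \text{ whenever } s_{ij}\neq0\}.$$

An inequality in this list holds for every $y$ unless $x_{ij}z_{ij}^0>0$. In that case it bounds $y_{a(i)}-y_{b(j)}$ on one side by $\log(x_{ij}/z_{ij}^0)$. Thus $P$ is a polyhedron. The solutions with pattern $\pi$ correspond to the open convex set $P^\circ$ on which all of the inequalities are strict.

If $k=1$, the preserved coordinates determine the line through rational equations. The following example shows why we must allow $k>1$.

**Example 1.** Take the points $W(2,3,2)$, $W(2,3,4)$, $(2,3,0)$, and $(9,0,8)$. For all sufficiently large $W$, the only best-fit anchored line is spanned by $(2,3,2\sqrt2)$.

To see this, let $A$ be the total error of $(2,3,2)$ and $(2,3,4)$, with optimal multipliers $\alpha^-$ and $\alpha^+$. If $|v_3|\ge|v_1|+|v_2|$, the first point may preserve coordinate 3, so $A\ge3$. Otherwise the triangle inequality gives

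$$A\ge2+|\alpha^+-\alpha^-|\,(|v_1|+|v_2|-|v_3|),$$

and $A=2$ exactly for the directions $(2,3,t)$ with $2\le t\le4$. By compactness, for large $W$ an optimal direction is $(2,3+h,t)$ with $|h|\le1/4$ and $1.9\le t\le4.5$.

Let $T$ be the part of $A$ due to the first two coordinates. Then $T\ge(5+h)|\alpha^+-\alpha^-|$ and $T\ge4|h|/(3+h)\geq|h|$. Hence $A\ge2+T-t|\alpha^+-\alpha^-|\ge2+|h|/19$. The total error of the last two points is Lipschitz in $h$, and at $h=0$ it is $9+t+8/t$ by Proposition 1. For large $W$, optimality therefore forces $h=0$ and $t=2\sqrt2$.

### 2.1 Every Local Optimum Solves a Convex Program

The function $F$ need not be convex. We replace it with

$$G(y)=c_0+\max_{Z\in\mathcal E_k}\ \sum_{a,b=1}^k c_{ab}Z_{ab}\exp(y_a-y_b). \tag{5}$$

**Lemma 1.** *For arbitrary real coefficients $c_{ab}$, the function $G$ is convex on $\mathbb R^k$, and $G\ge F$.*

*Proof.* The matrix of ones belongs to $\mathcal E_k$, so $G\ge F$. Since $\mathcal E_k$ is compact, $G$ is continuous, and it suffices to prove midpoint convexity. Fix $y,\delta\in\mathbb R^k$ and put $w=\exp(\delta)$. The matrix

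$$S_{ab}=\frac1{\cosh(\delta_a-\delta_b)}=\frac{2w_aw_b}{w_a^2+w_b^2}=2\int_0^\infty w_a\exp(-\theta w_a^2)\,w_b\exp(-\theta w_b^2)\,d\theta$$

is a Gram matrix with unit diagonal. Let $Z$ attain the maximum in (5) at $y$. By the Schur product theorem, the matrix with entries $Z_{ab}S_{ab}$ belongs to $\mathcal E_k$. Also,

$$\exp(y_a-y_b)=\frac{S_{ab}}2\Bigl[\exp\bigl((y+\delta)_a-(y+\delta)_b\bigr)+\exp\bigl((y-\delta)_a-(y-\delta)_b\bigr)\Bigr].$$

Multiplying by $c_{ab}Z_{ab}$ and summing gives $G(y)\le\frac12G(y+\delta)+\frac12G(y-\delta)$. $\square$

The convex program of the pattern $\pi$ is

$$\min\ G(y)\quad\text{s.t. } y\in P. \tag{6}$$

Changing the reference solution only translates $y$. If the reference solution is a local optimum with pattern $\pi$, then $0\in P^\circ$ is a local minimizer of $F$. The first- and second-order conditions say that, for all $u\in\mathbb R^k$,

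$$\sum_{a,b}c_{ab}(u_a-u_b)=0\qquad\text{and}\qquad Q(u):=\sum_{a,b}c_{ab}(u_a-u_b)^2\ge0. \tag{7}$$

**Theorem 1.** *If $y^*\in P^\circ$ represents a local optimum of (1), then*

$$F(y^*)=G(y^*)=\min_{y\in\mathbb R^k}G(y).$$

*In particular, $y^*$ solves (6). The optimal value of (1) is the least of the optimal values of (6) over all patterns.*

*Proof.* Translate so that $y^*=0$. Write $Z\in\mathcal E_k$ as $\sum_l u^l(u^l)^T$. Its unit diagonal gives $\sum_l(u_a^l-u_b^l)^2=2(1-Z_{ab})$. By (7),

$$\sum_{a,b}c_{ab}(1-Z_{ab})=\frac12\sum_lQ(u^l)\ge0.$$

Thus the matrix of ones attains the maximum in (5), and $G(0)=F(0)$. For $y$ near zero,

$$G(y)\ge F(y)\ge F(0)=G(0).$$

By Lemma 1, this local minimum of $G$ is global.

For any pattern and any $y\in P$, the number $G(y)$ is at least the error $F(y)$ of a solution to (1). A global optimum of (1) exists because the matrices of rank at most one form a closed set. For its pattern, the value of (6) equals the value of (1). $\square$

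### 2.2 The Preserved Coordinates Determine the Error

We first describe the directions in which a local optimum can be degenerate.

**Lemma 2.** *Suppose that $0$ is a local minimizer of $F$, and let $U=\{u:Q(u)=0\}$. There is a partition of $\{1,\dots,k\}$ such that $U$ consists of the vectors that are constant on each block. Moreover, $F$ is constant on $U$.*

*Proof.* Since $Q$ is positive semidefinite, $U$ is a subspace. It contains $\mathbf1$. The addition formula for $\cosh$ gives

$$F(y)+F(-y)-2F(0)=Q(\sinh y)-Q(\cosh y). \tag{8}$$

Let $u\in U$ and take $y=\operatorname{arcsinh}(\theta u)$ for small $\theta$. The left side of (8) is nonnegative, and $Q(\sinh y)=0$. Hence $\cosh y=\sqrt{\mathbf1+\theta^2u^2}$ belongs to $U$. Subtracting $\mathbf 1$, dividing by $\theta^2$, and letting $\theta\to0$ shows that $u^2\in U$. By polarization, $U$ is closed under coordinatewise products. A subalgebra of $\mathbb R^k$ that contains $\mathbf1$ consists of the vectors that are constant on the blocks of a partition.

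For $y\in U$, both $\sinh y$ and $\cosh y$ therefore lie in $U$, and (8) gives $F(y)+F(-y)=2F(0)$. By local minimality, $F$ is constant near zero in $U$. Since $F$ is analytic, it is constant on $U$. $\square$

The next result makes no assumption about the signs of the nonzero residuals.

**Theorem 2.** *Let $(v,\alpha)$ and $(v',\alpha')$ be local optima of (1) with $\operatorname{sgn}v=\operatorname{sgn}v'$ and $\operatorname{sgn}\alpha=\operatorname{sgn}\alpha'$. Suppose that each point preserves the same coordinates in both. Then the two solutions have the same pattern and the same error. In the variables $y$ of (3), the error is constant on the segment between them.*

*Proof.* The two solutions have the same preservation graph. Use the first as the reference solution, and let the second correspond to $y=\delta$. Denote their residual signs by $s_{ij}$ and $s'_{ij}$. These agree on inactive entries. All sums over $(i,j)$ below are over active entries, for which we put

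$$t_{ij}=\delta_{a(i)}-\delta_{b(j)},\qquad z_{ij}=\alpha_iv_j,\qquad z'_{ij}=z_{ij}\exp(t_{ij}).$$

Let $\psi(t)=t\tanh(t/2)$ and $\omega_l=(2l+1)\pi$. The partial fraction expansion of $\tanh$ gives

$$\psi(t)=4\sum_{l\ge0}\frac{t^2}{t^2+\omega_l^2}=\int_0^\infty(1-\cos\theta t)\,w(\theta)\,d\theta,\qquad w(\theta)=4\sum_{l\ge0}\omega_l\exp(-\omega_l\theta)>0.$$

Consequently,

$$\Psi:=\sum_{i,j}s_{ij}z_{ij}\psi(t_{ij})=\frac12\int_0^\infty\bigl[Q(\cos\theta\delta)+Q(\sin\theta\delta)\bigr]w(\theta)\,d\theta\ \ge\ 0. \tag{9}$$

The same argument at the second local optimum gives $\Psi':=\sum_{i,j}s'_{ij}z'_{ij}\psi(t_{ij})\ge0$.

The function $\psi$ was chosen to satisfy

$$t+\psi(t)=\exp(t)\bigl(t-\psi(t)\bigr)=\frac{2t\exp(t)}{1+\exp(t)}=:h(t).$$

The first-order conditions in (7), applied at each solution, give $\sum s_{ij}z_{ij}t_{ij}=\sum s'_{ij}z'_{ij}t_{ij}=0$. Hence $\Psi=\sum s_{ij}z_{ij}h(t_{ij})$ and $\Psi'=-\sum s'_{ij}z_{ij}h(t_{ij})$, so that

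$$\Psi+\Psi'+\sum_{i,j}(s'_{ij}-s_{ij})\,z_{ij}\,h(t_{ij})=0. \tag{10}$$

The product $z_{ij}h(t_{ij})$ has the sign of $z'_{ij}-z_{ij}$. The map $z\mapsto\operatorname{sgn}(z-x_{ij})$ is nondecreasing. Every term in (10) is therefore nonnegative, and so every term is zero.

If $t_{ij}\neq0$, it follows that $s'_{ij}=s_{ij}$. If $t_{ij}=0$, the same equality follows from $z'_{ij}=z_{ij}$. Thus the patterns agree and $\delta\in P^\circ$. Since $\Psi=0$, equation (9) gives $Q(\sin\theta\delta)=0$ for all $\theta>0$. Dividing by $\theta^2$ and letting $\theta\to0$ gives $\delta\in U$. The segment from $0$ to $\delta$ lies in $P^\circ\cap U$, where the error is constant by Lemma 2. $\square$

In particular, each choice of variable signs and preserved coordinates admits at most one local optimum that is strict up to the rescaling $(v,\alpha)\mapsto(\lambda v,\alpha/\lambda)$.

**Theorem 3.** *The vectors that span best-fit anchored lines, together with the zero vector, form a finite union of polyhedral cones.*

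*Proof.* Consider a pattern that has a global optimum, and use that optimum as the reference solution. By Lemma 2 and the proof of Theorem 2, the global optima with this pattern correspond exactly to $P^\circ\cap U$.

Put $\tau=\exp(-y)>0$. Membership in $U$ is a set of equations $\tau_a=\tau_b$. Membership in $P^\circ$ is the set of inequalities

$$s_{ij}\bigl(z^0_{ij}\tau_{b(j)}-x_{ij}\tau_{a(i)}\bigr)>0$$

for the active entries with $s_{ij}\neq0$. By (3), $v$ is a linear function of $\tau$. The closure of the resulting set of vectors $v$ is therefore a polyhedral cone. Its nonzero members are optimal because the error of a line is continuous in $v\ne0$. There are finitely many patterns. $\square$

## 3 Computation of Best-Fit Anchored Lines via Weighted Medians and Convex Programming

In this section, $X$ has integer entries. Given a pattern, we obtain a rational reference solution as follows. Set one variable in each component to $\pm1$, according to its prescribed sign, and propagate the equations $\alpha_iv_j=x_{ij}$ along a spanning tree. This solution has polynomial encoding length.

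Let $M\geq2$ be an integer, also of polynomial encoding length, that exceeds $2\|X\|_1\max\{|z_{ij}^0|,1/|z_{ij}^0|\}$ for every active entry. All thresholds $\log(x_{ij}/z^0_{ij})$ in the description of $P$ then have absolute value less than $\log M$.

**Lemma 3.** *If a local optimum has pattern $\pi$, then (6) has an optimal solution in $[0,k\log M]^k$.*

*Proof.* Let $y^*$ represent the local optimum. Since $f$ is convex in $\alpha$, the multipliers are optimal for $v$. The error is therefore at most $\|X\|_1$, and $|z_{ij}(y^*)|\le2\|X\|_1$. It follows that $y^*_{a(i)}-y^*_{b(j)}<\log M$ for every active entry. A component with more than one node contains both a point and a coordinate. The values of $y^*$ on any two such components thus differ by less than $\log M$.

We claim that $G$ does not depend on $y_a$ if component $a$ is a single node. Translate temporarily so that $y^*=0$. If the node is a point, then $c_{ba}=0$ for all $b$. The first condition in (7) gives $\sum_bc_{ab}=0$, and this sum is the $a$th diagonal entry of the matrix of $Q$. By positive semidefiniteness, its $a$th row vanishes, so $c_{ab}=0$ for all $b$. The case of a coordinate is symmetric.

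Now sort the values of $y^*$, and shorten to $\log M$ each gap between consecutive values that exceeds $\log M$. Differences between components with more than one node do not change, so $G$ does not change. No difference crosses a threshold, so the new vector lies in $P$. It is optimal by Theorem 1. Subtracting its least value places it in the stated box. $\square$

**Theorem 4.** *Given an integer matrix $X$, a pattern $\pi$, and $0<\varepsilon<1$, one can compute a rational solution to (1) whose error exceeds that of any local optimum with pattern $\pi$ by at most $\varepsilon$. The algorithm is deterministic, and its running time is polynomial in the encoding length of $X$ and $\log(1/\varepsilon)$.*

*Proof.* Write the nontrivial inequalities of $P$ as $g_r(y)\le0$, where each $g_r$ is an affine function $\pm\log(z_{ij}(y)/x_{ij})$. Let $B=[0,\lceil k\log M\rceil]^k$. Choose an integer $\Lambda$ of polynomial encoding length that bounds every $|x_{ij}|$ and every $|z_{ij}(y)|$ for $y\in B$. Define the convex function

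$$\Gamma(y)=G(y)+2\Lambda\sum_r\max\{0,g_r(y)\}.$$

The error at $y$ exceeds $F(y)$ by twice the sum of $|z_{ij}(y)-x_{ij}|$ over the violated inequalities. For numbers of the same sign, $|z-x|\le\max\{|z|,|x|\}\,|\log(z/x)|$. The error at every $y\in B$ is therefore at most $\Gamma(y)$. By Theorem 1 and Lemma 3, $\min_B\Gamma$ equals the error of any local optimum with pattern $\pi$.

The ellipsoid method minimizes a convex function, given by an approximate evaluation oracle, over a convex body with a membership oracle and known inner and outer balls. Its running time is polynomial in the input length and the number of bits of accuracy [Grötschel et al., 1988, Theorem 4.3.13]. Applied to $\mathcal E_k$, with the off-diagonal entries as variables, it evaluates $G$. Applied to $B$, it then minimizes $\Gamma$.

The functions involved have Lipschitz constants of polynomial encoding length near these bodies. Polynomially many bits therefore suffice to obtain $y\in B$ with $\Gamma(y)\le\min_B\Gamma+\varepsilon/2$, and to round $(v(y),\alpha(y))$ at a further cost of $\varepsilon/2$. $\square$

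Weighted medians supply a sufficient list of patterns. Let $\mathcal A$ be the arrangement in $\mathbb R^m$ of the hyperplanes

$$v_j=0,\qquad x_{ij}v_l-x_{il}v_j=0,\qquad \sum_j\sigma_jv_j=0\quad(\sigma\in\{-1,1\}^m),$$

for all $i,j,l$, omitting equations that hold identically.

---

**Algorithm 1** An anchored line whose error is within $\varepsilon$ of optimal.

Given an integer matrix $X$ and $0<\varepsilon<1$.

1. For each face of $\mathcal A$ other than the origin:
   - Choose a rational vector $v$ in its relative interior.
   - Set each $\alpha_i$ to the least weighted median in Proposition 1.
   - Apply Theorem 4 to the pattern of $(v,\alpha)$.
2. Return the computed solution with the least error.

---

**Corollary 1.** *Algorithm 1 solves (1) within additive error $\varepsilon$. For fixed $m$, it solves $O(n^{m-1})$ convex programs, each with at most $m$ variables.*

*Proof.* The face containing $v$ determines the signs of the $v_j$ and the order of the ratios $x_{ij}/v_j$ for each $i$. It also determines which sets of coordinates carry at least half of the weight $\|v\|_1$. Hence it determines the index of each least weighted median, and with it the pattern. The face containing an optimal $v$ yields the pattern of a global optimum, to which Theorem 4 applies.

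Every active point preserves an active coordinate, so $k\le m$. For fixed $m$, a central arrangement of $O(n)$ hyperplanes has $O(n^{m-1})$ faces. $\square$

General methods of real algebraic geometry also take polynomial time for fixed $m$. The contribution of Theorem 4 is that the work for each pattern is polynomial in $m$ as well. Convexity also has a consequence for the exact decision problem.

**Corollary 2.** *Deciding whether (1) has value at most $K$, for integer $X$ and rational $K$, is in $\mathrm{NP}$ with an oracle in $\exists\mathbb R\cap\forall\mathbb R$.*

*Proof.* Guess the signs of a pattern. By Theorem 1 and Lemma 3, it suffices to decide whether (6), restricted to $[0,k\log M]^k$, has value at most $K$. Compute the reference solution and reject the guess if its signs or equations are inconsistent. Whether $P^\circ$ is nonempty, and whether the restricted program is feasible, are linear feasibility questions in $\tau=\exp(-y)$.

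If the program is feasible, it has an optimum, and the Karush–Kuhn–Tucker conditions are necessary and sufficient. By Danskin's theorem, the subgradients of $G$ are the gradients in $y$ of the sum in (5) at maximizing matrices $Z$. Semidefinite programming duality certifies that $Z$ is maximizing. The optimality conditions thus form a polynomial system of polynomial size in $\tau$, $Z$, dual variables, and Gram factors. Every solution of this system exhibits the optimal value. Appending either "$\le K$" or "$>K$" places both answers in $\exists\mathbb R$. $\square$

## 4 Lines That Need Not Contain the Origin

We now show that the structure of Section 2 does not extend to (2).

**Theorem 5.**

*(a) Deciding whether (2) has value at most a given integer $K$, with $m$ part of the input, is $\exists\mathbb R$-complete. This holds even for integer data of magnitude $O(m^2)$.*

*(b) Let $S\subset\mathbb R^r$ be a nonempty compact set defined by finitely many polynomial equations and weak inequalities with integer coefficients. There are integer points for which every best-fit line meets the hyperplane with first coordinate zero in a single point $\mu$, and the map taking a line to $(\mu_2,\dots,\mu_{r+1})$ is a bijection from the best-fit lines onto $S$. Its inverse is given by rational functions. If $S$ is defined by equations alone, all best-fit lines have the same residual signs.*

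We first construct points whose errors can be calculated exactly. A line $\{\mu+\alpha v\}$ is *normalized* if $\mu_1=0$, $v_1=1$, and $v>0$. For such a line, let

$$r_j(c)=(c-\mu_j)/v_j$$

be the value of $\alpha$ at which coordinate $j$ equals $c$.

**Lemma 4.** *Let $m\ge3$ be odd. Let $d\neq0$ be a nonnegative integer vector with $d_1=0$ and with more than half of its entries zero. Put $\Delta=\|d\|_1$, let $H\ge300m\Delta$ be an integer, and put $R=10H$. Let $\mathcal N$ be the set of normalized lines with $|\mu_j|\le25\Delta$ and $|v_j-1|\le25\Delta/H$ for all $j$.*

*(a) The total error $A$ of the four points $\pm d$ and $H\mathbf1\pm d$ exceeds $5\Delta$ outside $\mathcal N$, and is at least $4\Delta$ on $\mathcal N$. A normalized line has $A=4\Delta$ if and only if*

$$|\mu_j|\le d_j\quad\text{and}\quad|\mu_j+H(v_j-1)|\le d_j\quad\text{for all }j. \tag{11}$$

*(b) For $j\ne l$ and integers $c,c'\in[-H,H]$, there are two integer points whose total error on $\mathcal N$ is $2(m-2)R+\kappa\,|r_j(c)-r_l(c')|$, where $\kappa\ge1/2$ depends on the line.*

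*(c) For distinct $j,l\ne1$, there are two integer points whose total error on $\mathcal N$ is $2(m-1)R+2(\mu_l-\mu_j)$.*

*Proof.* On $\mathcal N$ we have $\sum_j|v_j-1|\le1/2$, so any $(m+1)/2$ coordinates outweigh the rest. The unique optimal multiplier for a point $x$ is therefore the ordinary median of the numbers $r_j(x_j)$.

(a) If $A\le5\Delta$, the line contains points $o,o'$ with $\|o\|_1\le6\Delta$ and $\|o'-H\mathbf1\|_1\le6\Delta$. Put $v=(o'-o)/(o'_1-o_1)$ and $\mu=o-o_1v$. Then $|v_j-1|\le24\Delta/(H-12\Delta)\le25\Delta/H$ and $|\mu_j|\le18\Delta$, so the line is in $\mathcal N$.

For a line in $\mathcal N$ and $c\in\{0,H\}$, let $o^\pm$ be the projections of $c\mathbf1\pm d$. Their errors sum to at least $\|2d-(o^+-o^-)\|_1$. The median of the ratios $2d_j/v_j$ is zero, so this is at least $2\Delta$, with equality only if $o^+=o^-$. A point $o$ has total distance $2\Delta$ from $c\mathbf1\pm d$ exactly when $|o_j-c|\le d_j$ for all $j$. Since $d_1=0$, such a point on the line must be $\mu+cv$. This gives (11). Conversely, (11) implies $A\le4\Delta$ for any normalized line, which then lies in $\mathcal N$.

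(b) Choose signs $\sigma_h=\pm1$, for $h\notin\{j,l\}$, with sum 1. Let $x^\pm$ have entries $c,c'$ in coordinates $j,l$, and entries $\pm R\sigma_h$ elsewhere. The ratios in coordinates $j,l$ have magnitude at most $4H$, and the others have magnitude at least $6H$. The median for $x^+$ is thus the larger of $r_j(c)$ and $r_l(c')$, and the median for $x^-$ is the smaller. Adding the errors gives the formula with

$$\kappa=v_j+v_l-\sum_h\sigma_hv_h\ge\tfrac12.$$

(c) Give both points the entries $0,R,-R$ in coordinates $1,j,l$. In the other coordinates use $\pm R\sigma_h$, where the signs $\sigma_h$ sum to zero. Both medians are zero, so both points project to $\mu$. Adding their errors gives the formula. $\square$

Quadratic equations will be encoded by a sum of six linear ratios:

$$\Phi(u,w)=\frac{16w}{1-w}+\frac{64w}{1-4w}+\sum_{\sigma=\pm1}\left[\frac{3\sigma u-4w}{1+2w-3\sigma u}-\frac{9\sigma u+36w}{1-2w-\sigma u}\right].$$

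**Lemma 5.** *If $|u|,|w|\le1/10$, then $\Phi(u,w)\ge0$, with equality if and only if $w=u^2$.*

*Proof.* Put $\gamma=w-u^2$ and $D=(1-w)(1-4w)$. Then $(1-2w)^2-u^2=D+\gamma$ and $(1+2w)^2-9u^2=D+9\gamma$. All three are positive. Combining the fractions in pairs gives

$$\Phi=2(1-4w^2)\left(\frac8D-\frac9{D+\gamma}+\frac1{D+9\gamma}\right)=\frac{144(1-4w^2)\gamma^2}{D(D+\gamma)(D+9\gamma)}.\qquad\square$$

**Proposition 2.** *Consider a system*

$$\xi\in[-1,1]^N,\qquad g_e(\xi)^2=h_e(\xi),\quad e=1,\dots,E, \tag{12}$$

*where each $g_e$ and $h_e$ is affine, with integer coefficients whose absolute values sum to at most $\beta$. There are integer points and an integer $K$ with the following properties.*

1. *Every line has error at least $K$.*
2. *The lines with error $K$ can be normalized, and $(\mu_2,\dots,\mu_{N+1})$ maps them bijectively onto the solutions of (12), with a rational inverse.*
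3. *The lines that correspond to solutions in $(-1,1)^N$ have the same residual signs.*

*For fixed $\beta$, the construction takes polynomial time and the entries have magnitude $O(m^2)$.*

*Proof.* Let $H$ be a large even integer, to be chosen below. Associate with coordinate $j$ of a normalized line the *profile*

$$\rho_j(\theta)=r_j(\theta H)-\theta H=p_j+q_j\theta.$$

Then $\rho_1=0$, and

$$v_j=\frac1{1+q_j/H},\qquad-\mu_j=\frac{p_j}{1+q_j/H},\qquad\mu_j+H(v_j-1)=-v_j(p_j+q_j). \tag{13}$$

**Linear operations.** A *tie* is an equation $r_j(c)=r_l(c')$ of the kind in Lemma 4(b). With $c=c'=\theta H$, it states that $\rho_j(\theta)=\rho_l(\theta)$. Ties with coordinate 1 can impose $\rho_j(\theta)=0$. They can also impose $\rho_j(0)=1$, through $r_j(0)=r_1(1)$.

For each variable $\xi_a$, create an *input* coordinate with the single tie $\rho(1)=0$, and read $\xi_a$ as its value $\rho(0)$. Every further coordinate is determined by two ties with earlier coordinates. Call $z$ *stored* if it equals $\rho(0)$ for an earlier coordinate. For stored $z,z'$ and $\lambda\in\{-1,1/2,1/H\}$, we use these steps.

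| First tie | Second tie | Resulting profile |
|---|---|---|
| $\rho(0)=1$ | $\rho(1)=0$ | $1-\theta$ |
| $\rho(0)=z$ | $\rho(\mp1)=0$ | $z(1\pm\theta)$ |
| $\rho(0)=0$ | agrees with $z(1+\theta)$ at $1$ | $2z\theta$ |
| $\rho(-\lambda)=0$ | agrees with $2z\theta$ at $\lambda$ | $\lambda z+z\theta$ |
| agrees with $z(1+\theta)$ at $1$ | agrees with $z'(1-\theta)$ at $-1$ | $(z+z')+(z-z')\theta$ |

Thus we can store 1, add, negate, halve, and divide by $H$. From stored $p,q$, the last step with $z=(p+q)/2$ and $z'=(p-q)/2$ creates the profile $p+q\theta$.

For each variable, create an *output* coordinate with $(p,q)=(-\xi_a,0)$. Number the outputs $2,\dots,N+1$. For each equation, put $g=g_e(\xi)$ and $\eta=h_e(\xi)/H$, and create six *test* coordinates whose pairs $(p,q)$ are

$$(16\eta,-\eta),\quad(64\eta,-4\eta),\quad(3\sigma g-4\eta,\ 2\eta-3\sigma g),\quad(-9\sigma g-36\eta,\ -2\eta-\sigma g),\qquad\sigma=\pm1.$$

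When all ties hold, (13) shows that the outputs have $\mu_j=\xi_a$. It also shows that the six values $-\mu_j$ for equation $e$ sum to

$$H\Phi_e(\xi),\qquad\text{where }\ \Phi_e(\xi)=\Phi\bigl(g_e(\xi)/H,\ h_e(\xi)/H^2\bigr). \tag{14}$$

Finally, add *padding* coordinates with ties $\rho(0)=\rho(1)=0$, until they form a majority and $m$ is odd. The number $m$ does not depend on $H$.

**Error bounds.** Let $(\hat p_j,\hat q_j)$ be the values that the ties prescribe for given inputs $\xi$. For any normalized line, read $\xi$ from its input coordinates, and let $V$ be the sum of the absolute violations of its ties.

The construction has depth bounded in terms of $\beta$, and its multipliers $\lambda$ have magnitude at most 1. Each step interpolates at two arguments in $[-1,1]$ that are at least $2/H$ apart, so it magnifies errors by a factor $O(H)$. Hence there is an integer $C$, depending only on $\beta$, such that

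$$|\hat p_j|+|\hat q_j|\le C(1+\|\xi\|_\infty),\qquad|p_j-\hat p_j|+|q_j-\hat q_j|\le H^CV. \tag{15}$$

Set $d_j=0$ for coordinate 1 and the padding, $d_j=1$ for the outputs, and $d_j=5C$ otherwise. Choose $H=C'm\Delta$, where $C'\geq300$ is an even integer that is sufficiently large in terms of $\beta$.

On $\mathcal N$ we have $|p_j|,|q_j|\le50\Delta$, and in particular $\|\xi\|_\infty\le50\Delta$. We may thus assume that $p_j,q_j,\hat p_j,\hat q_j$ all lie in $[-H/2,H/2]$, and that Lemma 5 applies in (14). On $[-H/2,H/2]^2$, both partial derivatives of $p/(1+q/H)$ have magnitude at most 2. By (13) and (15), each $\mu_j$ is within $2H^CV$ of its prescribed value.

**The data.** Fix a padding coordinate $l$. For each of the $6E$ test coordinates $j$, include the pair from Lemma 4(c). For each tie, include $W_1=96EH^C+2$ copies of the pair from Lemma 4(b). Let $K_1$ be the sum of the constant terms in the errors of all these pairs. Include $W_0=K_1+1$ copies of the four points from Lemma 4(a), and put $K=4\Delta W_0+K_1$.

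A line outside $\mathcal N$ has error greater than $5\Delta W_0>K$. On $\mathcal N$, replacing the $\mu_j$ and $\mu_l$ by their prescribed values changes the total error of the test pairs by at most $48EH^CV$. Lemma 4 and (14) then give

$$\text{error}-K\ \ge\ W_0(A-4\Delta)+V+2H\sum_e\Phi_e(\xi)\ \ge\ 0. \tag{16}$$

The first inequality is an equality when $V=0$.

If the error is $K$, then $V=0$, so the line is the one prescribed by $\xi$. Lemma 5 gives the equations in (12), and (11) applied to the outputs gives $\xi\in[-1,1]^N$.

Conversely, let $\xi$ solve (12), and define a line by its prescribed profiles and (13). This line depends rationally on $\xi$. It satisfies (11): this is immediate when $d_j$ is 0 or 1, and otherwise $v_j(|\hat p_j|+|\hat q_j|)\le4C<d_j$. The line is therefore in $\mathcal N$, and its error is $K$.

For such a line, the points in Lemma 4(b) preserve exactly their two tied coordinates, and those in Lemma 4(c) preserve exactly coordinate 1. Their other residual signs are fixed by the entries $\pm R$. The points in Lemma 4(a) project to $\mu$ and $\mu+Hv$. If $\xi\in(-1,1)^N$, then (11) is strict whenever $d_j>0$, so their residual signs are fixed as well.

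For fixed $\beta$, we have $m=O(N+E)$ and $H=O(m^2)$. All entries have magnitude at most $10H$, and $W_0$ and $W_1$ are polynomial in $m$. $\square$

*Proof of Theorem 5.* (a) Introducing a variable that bounds each absolute residual shows membership in $\exists\mathbb R$.

Abrahamsen et al. [2018, Theorem 7 of the arXiv version] prove that it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $u=1$, $u+w=z$, and $uw=1$ has a solution with all variables in $[1/2,2]$. Write each variable as $(5+3\xi_a)/4$. Replace each equation $uw=1$ with

$$(u-w)^2=4\zeta,\qquad(u+w)^2=4\zeta+4,$$

where $\zeta\in[-1,1]$ is a new variable. The range of $\zeta$ is no restriction, because $(u-w)^2\le9/4$. A linear equation has the form $0^2=h$. Clearing denominators gives a system (12) in which $\beta$ is an absolute constant. Proposition 2 completes the reduction.

(b) Start with the $r$ variables of $S$. Introduce new variables one at a time, each defined as the square of an integer affine form in earlier variables. By the identity $4uw=(u+w)^2-(u-w)^2$, we may continue until a positive integer multiple of each defining polynomial is an integer affine form $h$.

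By compactness, some integer $L$ exceeds the absolute values on $S$ of all the variables and all these forms. Replace each inequality $h\ge0$ with an equation $h-L-\zeta=0$ in a new variable $\zeta\in[-L,L]$. The solutions with all variables in $[-L,L]$ project bijectively onto $S$, with a polynomial inverse. Dividing the variables by $L$ gives a system (12). Apply Proposition 2 and multiply the data by $L$. If there were no inequalities, all solutions of (12) lie in the open cube, which gives the last assertion. $\square$

For example, taking $S=\{0,1\}^r$, defined by the equations $u_a^2=u_a$, gives $2^r$ isolated best-fit lines with positive directions and identical residual signs. Taking $S$ to be a circle gives a curved family of best-fit lines. These examples contrast with Theorems 2 and 3.

## 5 Conclusions

For anchored lines, a pattern plays the role that a basis plays in linear programming. The exactly fitted entries need not determine the line through equations, but together with the signs of the variables they determine a local optimum up to a path of constant error. Once the residual signs are also given, a convex program attains that error to any prescribed precision in polynomial time. This extends the LP for a commonly preserved coordinate to every way in which the points of a local optimum can project.

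An intercept changes the problem. Exact fits then impose general linear relations, and the error can encode arbitrary polynomial equations. Unless $\mathrm{NP}=\exists\mathbb R$, the decision version of the L1 median line problem is not in NP.

Two questions remain open. Corollary 2 does not settle whether the exact decision version of (1) is in NP. We also do not know whether the local optimum identified by Theorem 2 can be approximated in polynomial time from the variable signs and preserved coordinates alone.
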